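# Gaussian Thresholds for Kernel Two-Sample Tests at Every Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block tests for the maximum mean discrepancy (MMD) obtain a Gaussian null distribution by ignoring most pairs of observations. We show that the Gaussian threshold can be kept without ignoring any. Studentized by half its jackknife variance, the MMD statistic is asymptotically stochastically smaller than a standard normal under the null hypothesis. This holds for every positive definite kernel and every block size, including the complete, degenerate U-statistic, and the factor one half is best possible. We derive it from a finite sample result: one random ascent and one random descent over label swaps produce an exactly uniform $p$-value. Typically $O(\sqrt n)$ swaps suffice, together costing a vanishing fraction of one evaluation of the statistic. Neither test pays the factor $\sqrt2$ that sample splitting costs in high dimensions. For a fixed characteristic kernel, the exact test is fully efficient in every direction as the level tends to zero, which the usual MMD test is not. It also allows the kernel to be selected on the test data.

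## 1 Introduction

Let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be independent i.i.d. samples from $P$ and $Q$. We wish to test $\mathcal H_0:P=Q$ at level $\alpha$. The maximum mean discrepancy [1] measures the difference between $P$ and $Q$ in a reproducing kernel Hilbert space (RKHS), and is estimated by a U-statistic. Under $\mathcal H_0$ this statistic is degenerate, and its limit is a weighted sum of $\chi^2$ variables with unknown weights. Thresholds are therefore found by resampling or from an estimated spectrum [1, 2].

Zaremba, Gretton and Blaschko [3] avoided this step by averaging U-statistics over blocks of size $B$. Their $B$-test has a Gaussian null distribution if $n/B\to\infty$. The same requirement reduces its signal-to-noise ratio by the diverging factor $\sqrt{n/B}$. They observed that the Gaussian threshold tends to be conservative, and traced this to positive skewness. They also noted that the form of the null distribution obstructs kernel selection for the complete statistic.

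Later work has narrowed the gap. The cross-MMD [4, 5] uses only pairs that straddle two halves of the sample. It is asymptotically normal in all dimensions, and loses a factor $\sqrt2$ in high dimensions. A martingale reweighting is studied in [6], and conservative variance bounds from blocks in [7]. The complete statistic is itself asymptotically normal when no eigenvalue dominates [8, 9], but the threshold this suggests is invalid otherwise. Permuting bins of observations [10] makes exact resampling cheap, although a Monte Carlo $p$-value below $\alpha$ still takes about $1/\alpha$ draws. Faster approximations of the statistic itself [11, 12, 13] address a separate cost.

This leaves open whether a Gaussian table can be used with the complete statistic, whatever the kernel, without a loss of power in the regime where that table is accurate. We show that it can. If $r_i$ are the row sums of the matrix whose entries the statistic adds up, the test is

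$$\text{reject when}\quad \sum_i r_i>z_\alpha\Big(2\sum_i r_i^2\Big)^{1/2},$$

where $z_\alpha$ is the upper normal quantile. The jackknife would use $4$ in place of $2$. It is known to double the variance of a degenerate statistic [14, 15]. Our point is that the halved estimate controls every upper tail probability, even when it does not concentrate.

The proof constructs an exact test, which also removes the conservatism. That construction has several antecedents. Conditioning on an orbit goes back to Fisher [16], and its relation to observed information is discussed in [17]. Besag and Clifford [18] obtain valid $p$-values by running a chain in both time directions, and Harrison [19] does so with importance weights. Our path reversal identity is of the type used by Crooks [20], and weighting along dissipative trajectories appears in [21]. To our knowledge, the Gaussian bound, the particular pair of chains, and their cost and power guarantees are new.

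## 2 Theory

We first define the statistic and state the Gaussian bound. We then construct the exact test, find its limiting form, and deduce the bound. The last subsection treats power.

Throughout, $|\cdot|$ is the Euclidean or RKHS norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\bar\Phi=1-\Phi$ for the normal tail and $u^\pm$ for positive and negative parts.

### 2.1 Definition and asymptotics of the studentized block-MMD

Let $k$ be a measurable positive definite kernel with separable RKHS, with $k(x,x)$ integrable under $P$ and $Q$. Put

$$\xi_i=k(x_i,\cdot)-k(y_i,\cdot),\qquad \mu=E\xi_1,\qquad \Sigma=E\,\xi_1\otimes\xi_1,\qquad h=\langle\xi_1,\xi_2\rangle .$$

The squared MMD is $|\mu|^2$, and $Eh^2=\|\Sigma\|_F^2$, which we assume is positive.

Divide the indices into blocks of size $B$, where $2\le B\le n$ and $B$ divides $n$, and set $b=B-1$. Let $H_{ij}=\langle\xi_i,\xi_j\rangle$ for distinct $i,j$ in the same block, and $H_{ij}=0$ otherwise. Define

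$$r=H\mathbf 1,\qquad F=\mathbf 1^\top H\mathbf 1,\qquad W=\frac{F}{\sqrt2\,|r|},$$

with $W=0$ if $r=0$. Then $F/(nb)$ is the $B$-test statistic, and $B=n$ gives the complete U-statistic. The denominator of $W$ differs from the between-block estimate in [3], and remains available when there is only one block.

Let $q_i$ be the norm of row $i$ of $H$, and put

$$\sigma^2=nb\,Eh^2,\qquad L=\sigma^{-4}\sum_iEq_i^4\ \le\ \frac{Eh^4}{n(Eh^2)^2}.$$

The kernel, the distributions, the underlying space and $B$ may all depend on $n$.

**Theorem 2.1.** *Suppose $P=Q$ and $L\to0$. Then for every real $z$,*

$$\limsup_{n\to\infty}\ \Pr(W>z)\le\bar\Phi(z).$$

The condition $L\to0$ says that no single row dominates. It places no restriction on the number of blocks or on the decay of the spectrum. Theorem 2.6 gives cases of equality, so the constant $\sqrt2$ in $W$ cannot be reduced.

Our tests are invariant under rescaling $k$, so in proofs we may take $\sigma=1$. Separating the closed walks of length four into cycles and backtracking walks gives, under either hypothesis,

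$$E\operatorname{tr}H^4\le nb^3\operatorname{tr}\Sigma^4+2L\le(b\|\Sigma\|)^2+2L. \tag{1}$$

Positive definiteness enters through the following lemma. The matrix $H$ has zero trace, so the lemma needs an argument.

**Lemma 2.2.** *If $\sigma=1$ and $L\to0$, then $\|H\|_F\to1$ and $\lambda_{\min}(H)\to0$ in probability.*

*Proof.* Deleting observation $i$ changes $\|H\|_F^2$ by $2q_i^2$. The Efron–Stein inequality bounds its variance by $4L$, and its mean is one.

Fix $\eta>0$, and let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalues above $\eta/b$. Then

$$\eta|\Pi\xi_i|^2\le b\langle\xi_i,\Sigma\xi_i\rangle=E[q_i^2\mid\xi_i],\qquad\text{so}\qquad \sum_iE|\Pi\xi_i|^4\le L/\eta^2 .$$

Write $H=H'+H''$, where the two matrices are formed from $\Pi\xi_i$ and $(I-\Pi)\xi_i$. Let $L'$ and $L''$ be their sums of expected fourth powers of row norms.

Given $\xi_i$, the entries in row $i$ are independent. Hence $L'\le L+(L/\eta^2)^2$, and $L''\le8(L+L')\to0$. The calculation in (1), applied to $H''$, gives $E\|H''\|^4\le\eta^2+o(1)$.

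The matrix $H'$ is a positive semidefinite matrix with its diagonal removed. Thus

$$0\ge\lambda_{\min}(H)\ge-\max_i|\Pi\xi_i|^2-\|H''\|.$$

Let $n\to\infty$ and then $\eta\to0$. ∎

### 2.2 Finite Sample Case

A vector $s\in\{-1,1\}^n$ describes the data set in which $x_i$ and $y_i$ are swapped whenever $s_i=-1$. Its statistic and row sums are

$$F(s)=s^\top Hs,\qquad r_i(s)=s_i(Hs)_i .$$

Flipping $s_i$ changes $F(s)$ by $-4r_i(s)$ and reverses the sign of $r_i(s)$.

Start two independent continuous time Markov chains at $s=\mathbf 1$.

* The **ascent** flips coordinate $i$ at rate $r_i(s)^-$.
* The **descent** flips coordinate $i$ at rate $r_i(s)^+$.

Let $s(t)$ be the ascent at time $t$ for $t\ge0$, and the descent at time $-t$ for $t<0$. Define

$$\psi(t)=\int_0^tF(s(u))\,du,\qquad p=\frac{\int_0^\infty e^{-\psi(t)}\,dt}{\int_{-\infty}^\infty e^{-\psi(t)}\,dt}. \tag{2}$$

Since $F(s(t))$ is nondecreasing, $\psi$ is convex. Every flip changes $F$ strictly, so both chains eventually stop.

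If $r\ne0$, every visited state has a nonzero vector of row sums. The ascent then stops where $F>0$ and the descent where $F<0$, so the integrals in (2) are finite. If $r=0$, neither chain moves, and we draw $p$ uniformly from $[0,1]$.

The kernel may also be chosen from a countable family by an arbitrary measurable rule applied to the same data. In that case, let $S(s)$ indicate that the rule makes the same choice on the data swapped according to $s$. Run the chains for the chosen kernel, and insert the factor $S(s(t))$ into both integrals in (2).

**Theorem 2.3.** *If $P=Q$, then $p$ is exactly uniform on $[0,1]$, for every $n$, $B$, kernel and distribution. With kernel selection, it is exactly uniform conditionally on the selected kernel.*

*Proof.* Under $\mathcal H_0$, the data have the law of a reference data set to which independent uniform swaps have been applied. Condition on the reference data. We may then regard $H$ as fixed and $s(0)$ as uniform on the cube. Fix a kernel and let $S$ indicate its selection, with $S\equiv1$ if there is no selection.

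Write $\omega$ for the two-sided path and $\theta_t$ for the time shift. An upward jump of the ascent has the same rate as the reverse jump of the descent. A trajectory on $[0,t]$ therefore has the following densities, under the ascent and, read backwards, under the descent:

$$2^{-n}\prod(\text{jump rates})\,e^{-\int_0^t\sum_ir_i(s(u))^-du},\qquad 2^{-n}\prod(\text{jump rates})\,e^{-\int_0^t\sum_ir_i(s(u))^+du}.$$

The second is $e^{-\psi(t)}$ times the first, because $\sum_i r_i(s)=F(s)$. By the Markov property, for every nonnegative $G$,

$$E\big[G(\theta_t\omega)e^{-\psi(t)}\big]=E\,G(\omega). \tag{3}$$

This holds for $t>0$, and for $t<0$ by inverting the shift.

Restrict attention to the shift invariant event $r(s(0))\ne0$. Write $S_t=S(s(t))$ and $D(\omega)=\int S_te^{-\psi(t)}dt$. Then $D(\theta_t\omega)=e^{\psi(t)}D(\omega)$. Fubini's theorem and (3), followed by the substitution $t\mapsto-t$, give

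$$E[S_0\,g(\omega)]=\int E\Big[S_0\,g(\omega)\frac{S_te^{-\psi(t)}}{D}\Big]dt=E\Big[S_0\int g(\theta_t\omega)\frac{S_te^{-\psi(t)}}{D}\,dt\Big].$$

Take $g=1\{p\le\alpha\}$. The value $p(\theta_t\omega)$ is the survival function, at $t$, of the probability density $S_te^{-\psi(t)}/D$. The inner integral is therefore $\alpha$. On the excluded event, $p$ is uniform by definition. ∎

From now on there is no kernel selection.

A flip requires one row of $H$, which can be recomputed with $O(B)$ kernel evaluations. A tree of partial sums of the rates selects the next flip with $O(B+\log n)$ further operations. The chains need not be run to the end. Once $t\psi'(t)>0$, convexity bounds the integral beyond $t$ by $e^{-\psi(t)}/|\psi'(t)|$. Partial runs thus bracket $p$, and the upper end of the bracket is a valid $p$-value.

Very small values can be certified quickly on any data set with a strong signal.

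**Proposition 2.4.** *Fix the data and let $M=\max(|r|,\|H\|_F)$. Suppose $F>4M$, and let $0<\beta<1$. A run of the descent with at most $\beta\sqrt n/4$ expected flips certifies, with probability at least $1-\beta$, that*

$$p\le\exp\{-\beta(F/M-4)/8\}.$$

*Proof.* Rescale so that $M=1$. Run until time $T=\beta/8$, stopping earlier if $v=Hs$ has norm above $2$. While the chain runs:

* flips occur at rate at most $\sqrt n|v|\le2\sqrt n$;
* the path length of $v$ grows at mean rate at most $2\sum_i|v_i|q_i\le4$;
* $F(s)$ falls at mean rate at most $4|v|^2\le16$.

By Markov's inequality, early stopping has probability at most $\beta/2$, and so does a fall greater than $4$. Outside these events,

$$\int_{-\infty}^0e^{-\psi}\ge\frac{e^{(F-4)T}-1}{F}.$$

Convexity gives $\int_0^\infty e^{-\psi}\le1/F$. Substitute both bounds into (2). ∎

### 2.3 Convergence of the Path

Although the chains are random, to first order their effect is determined by the data. Define

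$$\psi_0(t)=\tfrac12\big(\mathbf 1^\top e^{2tH}\mathbf 1-n\big).$$

Let $p_0$ be given by (2) with $\psi_0$ in place of $\psi$, and put $p_0=1$ if an integral diverges.

**Proposition 2.5.** *Suppose $P=Q$, $\sigma=1$ and $L\to0$. For every fixed $T$,*

$$\sup_{|t|\le T}|\psi'(t)-\psi_0'(t)|\to0\qquad\text{and}\qquad p-p_0\to0$$

*in probability. For any fixed tolerance, $p$ is bracketed to that tolerance after $O_P(\sqrt n)$ flips.*

*Proof.* Condition on the reference data as before, and use Lemma 2.2 along subsequences. It suffices to treat deterministic symmetric matrices $A$ with zero diagonal and row norms $q_i$, satisfying

$$\|A\|_F=1,\qquad \ell=\sum_iq_i^4\to0,\qquad\lambda_{\min}(A)\to0 .$$

The chains start at a uniform sign vector $\varepsilon$. Put $w(t)=Ae^{tA}\varepsilon$, so that $\psi_0'(0)=\varepsilon^\top A\varepsilon$ and $\psi_0''(t)=2|w(t)|^2$. Constants $C$ may depend on $T$.

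*Step 1: cancellation of signs.* For $|t|\le T$, row $i$ of $N=Ae^{tA}$ has norm at most $Cq_i$, as does its derivative in $t$. Also $|N_{ii}|\le Cq_i^2$, since $A_{ii}=0$ and $|(A^m)_{ii}|\le q_i^2$ for $m\ge2$. Let $\bar w_i=\sup_{|t|\le T}|w_i(t)|$. Khintchine's inequality, applied to $w_i(0)$ and $w_i'(t)$, gives $E\bar w_i^4\le Cq_i^4$. Hence

$$|\bar w|=O_P(1),\qquad\sum_i\bar w_i^4=o_P(1).$$

Suppose $g_i(\varepsilon)$ is vector valued and does not depend on $\varepsilon_i$. Let $\partial_j$ denote half the difference between the values at $\varepsilon_j=1$ and $\varepsilon_j=-1$. For $i\neq j$ we have $E\varepsilon_i\varepsilon_j\langle g_i,g_j\rangle=E\langle\partial_jg_i,\partial_ig_j\rangle$, and so

$$E\Big|\sum_i\varepsilon_ig_i\Big|^2\le\sum_iE|g_i|^2+\sum_{i,j}E|\partial_jg_i|^2 .$$

Put $u_i=w_i-N_{ii}\varepsilon_i$, and let $A_i$ be column $i$ of $A$. Apply the inequality to $g_i=|u_i|A_i$ and to $g_i=u_i|u_i|$. In both cases the right side is at most $C\ell$. Restoring the diagonal terms costs at most $C\ell$ in mean square. Uniformly in $|t|\le T$, therefore,

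$$E\Big|\sum_i\varepsilon_i|w_i|A_i\Big|^2+E\Big(\sum_i\varepsilon_iw_i|w_i|\Big)^2\le C\ell. \tag{4}$$

*Step 2: the ascent.* Let $v(t)=As(t)$, and stop when $|v-w|>1$. Until then $|v|=O_P(1)$. We use Lenglart's inequality to bound martingales by their predictable variations, and increasing processes by their compensators.

The drift of $v$ is

$$Av-\sum_is_i|v_i|A_i .$$

Its martingale part has predictable variation growing at rate at most $4\sum_i|v_i|q_i^2\le4|v|\sqrt\ell$, and is therefore uniformly $o_P(1)$.

The sum of $\bar w_i^2$ over coordinates that have flipped has a compensator with rate at most $|v|(\sum_i\bar w_i^4)^{1/2}$. This sum is also $o_P(1)$.

Now decompose

$$s_i|v_i|=\varepsilon_i|w_i|+s_i(|v_i|-|w_i|)+(s_i-\varepsilon_i)|w_i| .$$

Using $w'=Aw$, $\|A\|\le1$ and (4), we obtain, up to and including the stopping time,

$$|v(t)-w(t)|\le2\int_0^t|v-w|+o_P(1).$$

Gronwall's inequality gives $\sup_{t\le T}|v-w|\to0$. In particular, stopping occurs with probability tending to zero.

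The drift of $F(s(t))$ is

$$4\sum_i(r_i(s)^-)^2=2|v|^2-2\sum_is_iv_i|v_i| .$$

The last sum has integral $o_P(1)$, by (4) and the estimates just obtained. The martingale part has variation rate at most $16|v|^2\max_i|v_i|=o_P(1)$. This proves the convergence of $\psi'$ for $t\ge0$.

The descent is the ascent for $-A$, and the argument so far has not used the condition on $\lambda_{\min}$. It therefore covers $t\le0$ too. Flips occur at rate at most $\sqrt n|v|$, so there are $O_P(\sqrt n)$ of them in $[-T,T]$.

*Step 3: the tails.* The quantities $F=\varepsilon^\top A\varepsilon$ and $\Gamma=2|A\varepsilon|^2$ are bounded in probability.

Moreover, $\Gamma$ is bounded away from zero in probability. Along a subsequence with $\|A\|\to0$, it has mean $2$ and variance at most $8\|A\|^2$. Along one with $\|A\|\ge c>0$, a leading unit eigenvector $e$ has $|e_i|\le q_i/c\to0$. Then $\langle e,\varepsilon\rangle$ is asymptotically standard normal, and $\Gamma\ge2c^2\langle e,\varepsilon\rangle^2$.

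Put $\gamma=-\lambda_{\min}(A)\to0$. The spectral theorem gives

$$\psi_0''(t)\ge\Gamma e^{-2\gamma t}\quad(t\ge0),\qquad\psi_0''(t)\le\Gamma e^{2\gamma|t|}\quad(t\le0). \tag{5}$$

Thus, for a large fixed $T$, we have $\psi_0'(T)\ge1/4$ with probability close to one.

For the other tail, let $\nu_j$ be the eigenvalues of $A$, and let $\kappa=\sum_j\nu_j^2e^{-4T\nu_j}$. The variable $-\psi_0'(-T)$ has variance at most $2\kappa$. Since $\operatorname{tr}A=0$, its mean is

$$m=\sum_j\nu_j(1-e^{-2T\nu_j}).$$

For $T\ge1$ we have $m\ge1/2$, because $\nu_j\le1$ and $\sum_j\nu_j^2=1$. The inequality $(1-e^{-x})/x\ge e^{-x/2}$ also gives $m\ge T\kappa$ for large $n$. Chebyshev's inequality shows that $\psi_0'(-T)\le-1/4$ except with probability at most $16/T$.

By Step 2 and convexity, both $e^{-\psi}$ and $e^{-\psi_0}$ have uniformly exponential tails on an event of probability arbitrarily close to one. Together with convergence on compact intervals, this proves the remaining assertions. ∎

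*Proof of Theorem 2.1.* Integrate (5) twice. On compact intervals, up to errors $o_P(1)$, the function $\psi_0(t)$ lies above $Ft+\Gamma t^2/2$ for $t\ge0$, and below it for $t\le0$. Both comparisons reduce the ratio in (2). Step 3 controls the tails, so

$$p\le\frac{\int_0^\infty e^{-Ft-\Gamma t^2/2}\,dt}{\int_{-\infty}^\infty e^{-Ft-\Gamma t^2/2}\,dt}+o_P(1)=\bar\Phi(W)+o_P(1).$$

For every $\eta>0$, Theorem 2.3 now gives

$$\Pr(W>z)\le\Pr\big(p\le\bar\Phi(z)+\eta\big)+o(1)\le\bar\Phi(z)+\eta+o(1).\qquad∎$$

### 2.4 Power

Define the signal-to-noise ratio

$$\rho=\frac{EF}{\sqrt2\,\sigma}=\sqrt{\frac{nb}{2}}\,\frac{|\mu|^2}{\|\Sigma\|_F}.$$

**Theorem 2.6.**

*(a) If $\rho\to\infty$, then $W\to\infty$ and $p\to0$ in probability.*

*(b) Suppose $L\to0$, $b\|\Sigma\|/\sigma\to0$ and $\rho\to\rho_0<\infty$. Then*

$$W-F/(\sqrt2\sigma)\to0\ \text{ in probability},\qquad W\Rightarrow N(\rho_0,1).$$

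*If also $Eh^4=o(B(Eh^2)^2)$, then $p-\bar\Phi(W)\to0$ in probability, and $O_P(\sqrt n)$ flips suffice for any fixed tolerance.*

Part (b) is the regime in which $F$ is asymptotically normal. There the tests have the same limiting power as a test that knows the standard deviation of $F$.

*Proof.* Take $\sigma=1$ and write $\vartheta=EF=nb|\mu|^2$. We have $b\|\Sigma\|\le1$ and

$$nb^2\langle\mu,\Sigma\mu\rangle\le\vartheta\,b\|\Sigma\|. \tag{6}$$

(a) Hoeffding's decomposition and (6) give $\operatorname{Var}F\le2+4\vartheta$ and $E|r|^2\le1+\vartheta$. Also $E\|H\|_F^2=1$. Thus $F/M\to\infty$ in probability, and Proposition 2.4 applies.

(b) Form $\bar H,\bar r,\bar F$ from the centred vectors $\xi_i-\mu$. By (6),

$$F-\vartheta-\bar F\to0,\qquad|r-\bar r|\to0$$

in mean square. Centring changes $\Sigma$ by $\mu\otimes\mu$, whose Frobenius norm is $o(\|\Sigma\|_F)$. Hence $E|\bar r|^2\to1$ and $\operatorname{Var}\bar F\to2$.

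By conditional Jensen's inequality, centring increases the sum of expected fourth powers of row norms by at most a constant factor. Equation (1) then gives $E\|H\|^4\to0$ and $E\|\bar H\|^4\to0$.

We use de Jong's central limit theorem [9]. It states that a standardized sum of degenerate terms $w_{ij}$ in independent variables is asymptotically normal if the sums of $Ew_{ij}^4$, of $Ew_{ij}^2w_{il}^2$, and of the expected products around four-cycles all tend to zero. Here these sums are $O(L+(b\|\Sigma\|)^2)$. Therefore $\bar F\Rightarrow N(0,2)$.

Let $\varphi(u)$ be $u^2$, $(u^+)^2$ or $(u^-)^2$, and put $G=\sum_i\varphi(\bar r_i)$. Deleting observation $j$ changes $G$ by

$$\varphi(\bar r_j)+(\bar H\varphi'(\bar r))_j+O\Big(\sum_i\bar H_{ij}^2\Big).$$

Conditioning on $\xi_i$ gives $\sum_iE\bar r_i^4=O(L)$. The Efron–Stein inequality thus yields

$$\operatorname{Var}G\le CL+C\big(E\|\bar H\|^4\big)^{1/2}\big(E|\bar r|^4\big)^{1/2}.$$

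The choice $\varphi(u)=u^2$ first shows that $E|\bar r|^4$ is bounded. It follows that $\operatorname{Var}G\to0$ for all three choices. In particular $|r|\to1$, which proves the claims about $W$.

Now impose the additional moment condition. Given $\xi_1$, the variable $\sqrt n\,\bar r_1$ is a sum of independent centred terms $a_j$. They satisfy $\sum_jEa_j^2\to1$ and $\sum_jEa_j^4\to0$, and hence $\sum_jE|a_j|^3\to0$.

Approximate $u|u|$ uniformly by an odd function with bounded third derivative, and replace the $a_j$ one at a time by their symmetrizations. This gives $nE(\bar r_1|\bar r_1|)\to0$. Consequently both $\sum_i(r_i^+)^2$ and $\sum_i(r_i^-)^2$ tend to $1/2$ in probability.

Along either chain, the drift of $v=Hs$ has norm at most $2\|H\||v|$. Its martingale part is negligible as in Step 2 above, so $|v-r|\to0$ uniformly on bounded time intervals. Since $\sum_ir_i^4\to0$, the flipped coordinates carry a negligible part of $|r|^2$, again as in Step 2.

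The drift of $F(s)$ therefore tends to $2$ along the ascent and to $-2$ along the descent, and its martingale part vanishes. Thus $\psi'(t)=F+2t+o_P(1)$ on compact intervals. Convexity controls the tails, giving $p=\bar\Phi(F/\sqrt2)+o_P(1)$. The flip count follows as before. ∎

## 3 Examples

We compare the tests analytically in the two standard regimes, taking $B=n$. We report no simulations.

### 3.1 Growing effective rank

When $\|\Sigma\|/\|\Sigma\|_F\to0$, Theorem 2.6(b) gives limiting power $\Phi(\rho_0-z_\alpha)$. The corresponding power of the cross-MMD is $\Phi(\rho_0/\sqrt2-z_\alpha)$ [4, 5]. At $\alpha=0.05$, an alternative detected with probability $0.80$ by our tests is detected with probability about $0.55$ by the cross-MMD. Any $B$-test with $n/B\to\infty$ has a vanishing signal-to-noise ratio against the same alternative.

### 3.2 A fixed kernel

Fix $P$ and a bounded kernel. Consider the local alternatives

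$$dQ_n=(1+cg/\sqrt n)\,dP,$$

where $g$ is bounded, $E_Pg=0$ and $E_Pg^2=1$.

Let $(\lambda_j,e_j)$ be the positive eigenvalues and the eigenvectors of $\Sigma$ under $\mathcal H_0$, with $\lambda_1$ the largest. The functions $f_j=\sqrt{2/\lambda_j}\,(e_j-E_Pe_j)$ are orthonormal in $L^2(P)$. Put $g_j=E_P(gf_j)$, and let $Z_j\sim N(-cg_j/\sqrt2,1)$ be independent.

The Hilbert space central limit theorem and the law of large numbers give, jointly,

$$F/n\Rightarrow\sum_j\lambda_j(Z_j^2-1),\qquad\mathbf 1^\top(H/n)^m\mathbf 1\Rightarrow\sum_j\lambda_j^mZ_j^2\quad(m\ge2).$$

The omitted diagonal matters only in the first limit. Indeed, as part of $H/n$ it has norm $O(1/n)$, and it maps $\mathbf 1$ to a vector of norm $O(n^{-1/2})$.

Proposition 2.5 and its tail bounds carry over to these alternatives by contiguity. Hence $p$ converges in distribution to the ratio $p_\infty$ obtained by inserting into (2) the function

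$$\psi_\infty(t)=\sum_j\Big\{\tfrac12Z_j^2(e^{2t\lambda_j}-1)-t\lambda_j\Big\}. \tag{7}$$

Suppose there are $d$ equal eigenvalues $\lambda$. The substitution $u=e^{2t\lambda}\sum_jZ_j^2$ shows that $p_\infty$ is exactly the $\chi_d^2$ tail probability of $\sum_jZ_j^2$. The exact test then agrees with the usual MMD test.

For $d=1$, the limit of $W$ is $(Z^2-1)/(\sqrt2|Z|)$, and its size at nominal level $0.05$ is about $0.007$. Standardizing $F$ by its true standard deviation gives size about $0.068$ at that level, and about $0.02$ at nominal level $0.001$. Reversing the sign of the kernel raises the size of $W$ at level $0.05$ to about $0.29$. Thus the random denominator and positive definiteness both matter in Theorem 2.1.

For unequal eigenvalues, the exact test can be much more powerful than the usual one.

**Theorem 3.1.** *Suppose the kernel is characteristic, and fix $0<\eta<1$. Take limits first as $n\to\infty$ and then as $\alpha\to0$.*

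*(a) If $c=(1+\eta)\sqrt2\,z_\alpha$, the power of the test $p\le\alpha$ tends to one, for every direction $g$.*

*(b) If $c=(1-\eta)\sqrt2\,z_\alpha$, the power of every level $\alpha$ two-sample test tends to zero.*

*(c) For the test that compares $F$ with its limiting null quantile, the transition from power zero to power one occurs at*

$$c^2\sim2z_\alpha^2\,\frac{\lambda_1}{\sum_j\lambda_jg_j^2}.$$

*Proof.* Since the kernel is characteristic, the $f_j$ span the centred functions in $L^2(P)$. Thus $\sum_jg_j^2=1$.

(a) Fix $T$. As $c\to\infty$, we have $\psi_\infty'(0)\ge1$ with probability tending to one. On that event the numerator of (2) is at most one. Restricting its denominator to $[-T-1,-T]$ gives

$$-\log p_\infty\ge\tfrac12\sum_jZ_j^2(1-e^{-2T\lambda_j})-(T+1)\sum_j\lambda_j .$$

Divided by $c^2/4$, the right side tends in probability to $\sum_jg_j^2(1-e^{-2T\lambda_j})$. This is arbitrarily close to one for large $T$. Finally, $\log(1/\alpha)\sim z_\alpha^2/2$.

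(b) Compare with the null hypothesis under which both samples come from $(P+Q_n)/2$. A second order expansion shows that the log likelihood ratio converges under this null to $N(-c^2/4,c^2/2)$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(c/\sqrt2-z_\alpha)$.

(c) The upper null quantile of $\sum_j\lambda_j(Z_j^2-1)$ is asymptotic to $\lambda_1z_\alpha^2$. The first term supplies the lower bound on this quantile, and Chernoff's inequality supplies the upper bound. Under the alternative, the statistic divided by $c^2$ tends to $\frac12\sum_j\lambda_jg_j^2$. ∎

The factor $\lambda_1/\sum_j\lambda_jg_j^2$ is a ratio of required sample sizes. It exceeds one unless $g$ lies in the leading eigenspace, and it is unbounded over directions when the rank is infinite. The gain resembles that of spectral regularization [22], but here no regularization parameter is chosen and no matrix is inverted.

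## 4 Discussion

The block size can be chosen for computational reasons alone, since the Gaussian threshold is asymptotically valid from $B=2$ to $B=n$. When that threshold is too conservative, a short run of the two chains gives an exact $p$-value. For the complete statistic, the run takes $O_P(n^{3/2})$ operations in the regimes of Proposition 2.5 and Theorem 2.6(b), against order $n^2$ for a single permutation.

Two other questions raised in [3] are also addressed. The first is kernel selection for the complete statistic. Existing methods without data splitting either rely on asymptotically normal statistics [23] or resample a collection of tests [24]. Theorem 2.3 permits any selection rule with countable range, by conditioning on its outcome as in selective inference [25]. We have proved validity for this version, and have not analysed its power or cost. The second question, prompted by [26], is whether a test can be asymptotically more powerful than the complete U-statistic. Theorem 3.1 gives such a test at small levels, by a different construction from the one suggested there.

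The results have limits. Theorem 2.1 is asymptotic, and the test based on $W$ can be markedly conservative when a few eigenvalues dominate. The exact test is randomized, although its randomness vanishes asymptotically under Proposition 2.5. We do not claim that it dominates the permutation test at a fixed level for every spectrum.

Finally, the proof of Theorem 2.3 uses little of the MMD. For any statistic on a finite graph with a uniform null distribution, one can move up and down edges at rates proportional to the change in the statistic. Taking $\psi'$ to be the total downward rate minus the total upward rate gives (3) again. Cost and power guarantees for independence tests and for unequal sample sizes remain to be worked out.
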